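\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\nat}{F^{nat}_{K}}

\begin{document}

\title{A short proof of an existence result for weakly homogeneous variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Huang showed that a weakly homogeneous variational inequality over a closed convex set containing the origin has a nonempty, compact solution set if the leading term is copositive, the natural map is norm-coercive, and the remainder satisfies two further conditions. Their argument uses degree theory and an existence theorem of Gowda and Sossa. We prove the result, under the same hypotheses, by applying Brouwer's fixed point theorem once and expanding one square. We also deduce that the conclusion survives every constant perturbation of the map, which yields their corollary on nonlinear equations. Two examples show the role of the hypotheses.
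\end{abstract}

\noindent{\bf Key words:} Weakly homogeneous map, variational inequality, natural map, copositivity, Brouwer's fixed point theorem.

\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 47H10

\section{Introduction}

Weakly homogeneous variational inequalities were introduced by Gowda and Sossa \cite{GS}. The setting is a closed convex cone $C$ in a finite dimensional real Hilbert space $\HH$. A map $f:C\to\HH$ is \emph{weakly homogeneous of degree} $\gamma>0$ if
$$f=f^\infty+g,$$
where $f^\infty$ and $g$ are continuous on $C$, $f^\infty(\lambda x)=\lambda^\gamma f^\infty(x)$ for all $x\in C$ and $\lambda>0$, and $g(x)=o(\|x\|^\gamma)$ as $\|x\|\to\infty$ in $C$. We call $f^\infty$ the \emph{leading term} and $g$ the \emph{remainder}. Since $\gamma>0$, we have $f^\infty(0)=0$. Hence \emph{copositivity} of $f^\infty$ on a set means that $\langle f^\infty(x),x\rangle\ge0$ on that set.

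For a nonempty closed convex set $K$ and a continuous map $f:K\to\HH$, the variational inequality (VI) asks for a point $x$ with
\begin{equation}\label{vi}
x\in K,\qquad \langle f(x),y-x\rangle\ge0\quad\text{for all } y\in K.
\end{equation}
We write $\SOL(f,K)$ for the set of solutions. With $\Pi_K$ the orthogonal projection onto $K$, the \emph{natural map} of the problem is
$$\nat(x):=x-\Pi_K(x-f(x)),\qquad x\in K.$$
If $K\subseteq C$ and $f$ is weakly homogeneous on $C$, then \eqref{vi} is a weakly homogeneous VI. Polynomial and tensor VIs and complementarity problems are of this type.

The main theorem of \cite{GS} gives a nonempty, compact solution set when the complementarity problem for $f^\infty$ on the recession cone $K^\infty$ has only the zero solution and an associated topological index is nonzero. Zheng and Huang \cite{ZH} found a criterion, restated below as Theorem \ref{main}, that needs neither assumption. It compares the remainder with the natural map instead. Their proof, which is the only earlier one we know of, still passes through degree theory and an existence theorem from \cite{GS}.

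Our aim is to prove their criterion directly. The idea is to work at a point $x$ where the natural map is \emph{exactly} $-\mu x$ for some $\mu>0$. There the hypotheses confine $g(x)$ to a ball and to a half-space that meet only at $-\mu x$, and they also forbid this value. Section 2 produces the point. Section 3 completes the proof and treats nonlinear equations. Section 4 compares the argument with earlier ones, and Section 5 concludes.

\section{An alternative theorem}

We use only the following two textbook facts; see, e.g., \cite[Chapter I]{KS}.

\begin{lemma}[Brouwer]\label{brouwer}
A continuous map of a nonempty compact convex subset of $\HH$ into itself has a fixed point.
\end{lemma}

\begin{lemma}\label{proj}
Let $K\subseteq\HH$ be nonempty, closed and convex. Then $\Pi_K$ is nonexpansive, and a point $p\in K$ equals $\Pi_K(z)$ if and only if $\langle z-p,y-p\rangle\le0$ for all $y\in K$.
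\end{lemma}

Taking $z=x-f(x)$ and $p=x$ shows that $\SOL(f,K)$ is the zero set of $\nat$.

The next statement is an alternative of Leray--Schauder type. Such alternatives are familiar from the theory of exceptional families of elements \cite{IBK,ZhaoHan,IZ}, and we claim no novelty for this one. We prove it by the radial retraction used by Schaefer \cite{Sch}.

\begin{theorem}\label{alt}
Let $K\subseteq\HH$ be closed and convex with $0\in K$, let $f:K\to\HH$ be continuous, and let $R>0$. Then either \eqref{vi} has a solution of norm at most $R$, or there are $x\in K$ and $\mu>0$ such that
\begin{equation}\label{exc}
\|x\|=R,\qquad \nat(x)=-\mu x,\qquad \langle f(x)+\mu x,x\rangle\le0.
\end{equation}
\end{theorem}

\begin{proof}
Put $T(x):=\Pi_K(x-f(x))$. As $K$ is convex and contains $0$, the continuous map
$$x\longmapsto \frac{T(x)}{\max\{1,\|T(x)\|/R\}}$$
sends $\{x\in K:\|x\|\le R\}$ into itself. By Lemma \ref{brouwer} it has a fixed point $x$. Write the denominator at this point as $1+\mu$, where $\mu\ge0$. Then $T(x)=(1+\mu)x$, that is, $\nat(x)=-\mu x$. If $\mu=0$, then $x$ solves \eqref{vi}. If $\mu>0$, then $1+\mu=\|T(x)\|/R$, so $\|x\|=R$. Moreover, Lemma \ref{proj} with $z=x-f(x)$, $p=(1+\mu)x$ and $y=x$ gives $\mu\langle f(x)+\mu x,x\rangle\le0$.
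\end{proof}

\section{The existence result}

The following is the main theorem of \cite[Section 3]{ZH}. Where that paper imposes a condition on $x\in K$ with $\|x\|\to\infty$, we write ``of sufficiently large norm''. This is the meaning used in its proof; see also Example \ref{ex-b}. The hypotheses involve $\nat$ only at points of $K$, so the continuous extension of $f$ mentioned in \cite{ZH} plays no role.

\begin{theorem}[Zheng and Huang]\label{main}
Let $f=f^\infty+g$ be weakly homogeneous of positive degree on $C$, and let $K\subseteq C$ be closed and convex with $0\in K$. Assume that
\begin{itemize}
\item[\rm(a)] $\langle f^\infty(x),x\rangle\ge0$ for all $x\in K$;
\item[\rm(b)] for all $x\in K$ of sufficiently large norm, $-x\ne c\,g(x)$ for every $c>0$;
\item[\rm(c)] $\|\nat(x)\|\to\infty$ as $\|x\|\to\infty$ in $K$, and $\|g(x)\|\le\|\nat(x)\|$ for all $x\in K$ of sufficiently large norm.
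\end{itemize}
Then $\SOL(f,K)$ is nonempty and compact.
\end{theorem}

\begin{proof}
The zero set $\SOL(f,K)$ of $\nat$ is closed by continuity and bounded by (c), so it is compact. Suppose it is empty. Choose $R>0$ so large that (b) and the inequality in (c) apply when $\|x\|=R$. Theorem \ref{alt} gives $x\in K$ and $\mu>0$ satisfying \eqref{exc}. Then $\langle g(x)+\mu x,x\rangle\le0$ by (a), and $\|g(x)\|\le\|\mu x\|$ by (c). Therefore
$$\|g(x)+\mu x\|^2=2\mu\,\langle g(x)+\mu x,x\rangle+\big(\|g(x)\|^2-\|\mu x\|^2\big)\le0.$$
Thus $-x=\mu^{-1}g(x)$, contrary to (b).
\end{proof}

\begin{remark}\label{more}
The argument proves somewhat more than is stated.
\begin{itemize}
\item[(i)] It does not use homogeneity. It applies to any continuous $f:K\to\HH$ and any splitting $f=h+g$, with $h$ in place of $f^\infty$. A solution of norm at most $R$ exists as soon as (a), (b) and the inequality in (c) hold at the points of $K$ of norm exactly $R$.
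\item[(ii)] Condition (b) is invoked only at a point where $g(x)=\nat(x)$. It can therefore be omitted if the inequality in (c) is strict for large $\|x\|$. Given the limit in (c), this is the case whenever $g$ is bounded.
\end{itemize}
\end{remark}

Zheng and Huang also state a corollary on the equation $f(x)=q$. It needs an extra step, because the hypotheses of Theorem \ref{main} need not pass from $f$ to $f-q$. For instance, $x^2$ satisfies (a)--(c) on $K=C=\mathbb{R}_+$, whereas $x^2-1$ violates (b). A cut-off supplies this step.

\begin{corollary}\label{shift}
Under the hypotheses of Theorem \ref{main}, $\SOL(f-q,K)$ is nonempty and compact for every $q\in\HH$.
\end{corollary}

\begin{proof}
By (c), there is $\rho>0$ such that $\|\nat(x)\|>\|q\|$ for all $x\in K$ with $\|x\|\ge\rho$. Take a continuous $\theta:C\to[0,1]$ that equals $1$ for $\|x\|\le\rho$ and $0$ for $\|x\|\ge\rho+1$, and put $\tilde f(x):=f(x)-\theta(x)q$. This map has leading term $f^\infty$ and agrees with $f$ outside a ball, so it satisfies (a)--(c). Hence $\SOL(\tilde f,K)$ is nonempty and compact.

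If $x$ belongs to $\SOL(\tilde f,K)$ or to $\SOL(f-q,K)$, then $x=\Pi_K(x-f(x)+sq)$ for some $s\in[0,1]$. Since $\Pi_K$ is nonexpansive, $\|\nat(x)\|\le\|q\|$, and so $\|x\|<\rho$. At such points $\tilde f(x)=f(x)-q$. The two solution sets are therefore equal.
\end{proof}

The passage from VIs to equations is due to Gowda and Sossa \cite{GS}; we include the short argument. Let $C^*:=\{w\in\HH:\langle w,u\rangle\ge0\text{ for all }u\in C\}$.

\begin{corollary}[stated in \cite{ZH}]\label{equation}
Let the hypotheses of Theorem \ref{main} hold with $K=C$. Assume also that $\langle f(x),w\rangle\le0$ whenever $x\in C$, $w\in C^*$ and $\langle x,w\rangle=0$. Then $C\subseteq f(C)$.
\end{corollary}

\begin{proof}
Given $q\in C$, take $x\in\SOL(f-q,C)$ by Corollary \ref{shift}, and put $w:=f(x)-q$. Testing the VI with $y=x+u$ for $u\in C$ gives $w\in C^*$. Testing with $y=0$ then gives $\langle x,w\rangle=0$. Hence $\|w\|^2=\langle f(x),w\rangle-\langle q,w\rangle\le0$, so $f(x)=q$.
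\end{proof}

\section{Some comparisons with related proofs and results}

We begin with the original proof of Theorem \ref{main}. In \cite{ZH}, copositivity is first transferred from $K$ to $K^\infty$. The maps are extended to $\HH$, and homotopy invariance of the degree is applied to the natural maps of
\begin{equation}\label{homotopy}
f^\infty+tI+(1-t)g,\qquad 0\le t\le1,
\end{equation}
where $I$ is the identity. The degree at $t=1$ is obtained from the copositivity theorem of \cite{GS}. If \eqref{vi} has no solution, this yields an unbounded sequence of solutions of perturbed problems. Along that sequence, a chain of norm estimates for $\nat$ contradicts (c).

We keep one idea from that proof: condition (b) serves to exclude a case of equality. We dispense with the recession cone, the extensions, the homotopy, the degree, the sequence and the theorem from \cite{GS}. The estimates for $\nat$ also disappear, because \eqref{exc} gives its value.

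The one topological tool that remains is itself contained in Theorem \ref{main}. Indeed, let $K$ be the closed unit ball, $C=\HH$, and $\phi:K\to K$ continuous. The map $f(x)=x-\phi(\Pi_K(x))$ has leading term $I$, so (a) holds, while (b) and (c) are vacuous. Testing a solution $x$ with $y=\phi(x)$ gives $\phi(x)=x$.

The next example shows that the hypothesis $0\in K$ cannot be removed. It also gives a further reason to avoid the alternative theorem of \cite{ZH}.

\begin{example}\label{ex-0}
Let $C=\mathbb{R}^2_+$, $K=\{(s,1):s\ge1\}$ and $f(x)=f^\infty(x)=(-x_1x_2,\,x_1^2)$. Then $\langle f^\infty(x),x\rangle=0$ on $C$, $g=0$ and $\nat(s,1)=(-s,0)$, so (a)--(c) hold. For $x=(s,1)\in K$, $y=(s+1,1)$ and $0\le t<1$, however,
$$\langle f(x)+tx,y-x\rangle=-(1-t)s<0.$$
Thus $\SOL(f+tI,K)=\emptyset$ for all $t\in[0,1)$, and in particular $\SOL(f,K)=\emptyset$.

The alternative theorem in \cite[Section 2]{ZH} does not assume $0\in K$, and it would give a solution for one of the maps \eqref{homotopy} with $t\in[0,1)$. It therefore needs an additional hypothesis. Its proof uses $\SOL((f^\infty+I)^\infty,K^\infty)=\{0\}$, which can fail for $\gamma>1$, since then $(f^\infty+I)^\infty=f^\infty$. As Sections 2 and 3 show, Theorem \ref{main} is true nonetheless.
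\end{example}

Condition (b) cannot be removed either, and its threshold for $\|x\|$ cannot be allowed to depend on $c$.

\begin{example}\label{ex-b}
Let $K=C=\mathbb{R}^2_+$, $f^\infty(x)=(0,x_2^2)$ and $g(x)=(-1-\sqrt{x_1},0)$. Then
$$\nat(x)=\big(-1-\sqrt{x_1},\ \min\{x_2,x_2^2\}\big),$$
and (a) and (c) hold. For each fixed $c>0$, the equation $-x=c\,g(x)$ means $x_2=0$ and $x_1=c(1+\sqrt{x_1})$, so it fails once $\|x\|$ is large. Yet the first component of $f$ is negative on $K$. Testing \eqref{vi} with $y=x+(1,0)$ shows that there is no solution.
\end{example}

Second, consider the norm-coercivity result of Facchinei and Pang \cite{FP} discussed in \cite{ZH}. It says that $\SOL(f,K)$ is nonempty and compact if $K$ is a closed convex cone, $f$ is continuous, $\langle f(x)-f(0),x\rangle\ge0$ on $K$, and $\|\nat(x)\|\to\infty$ as $\|x\|\to\infty$ in $K$. This is the case $h=f-f(0)$, $g\equiv f(0)$ of Remark \ref{more}. One argument thus proves both theorems.

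Last, working on the intersection of $K$ with a ball is a classical device, associated with the theorem of Hartman and Stampacchia \cite{HS,KS}. Hieu \cite[Theorem 4.1]{Hieu} uses it for copositive polynomial VIs with $0\in K$, under a hypothesis on $\SOL(f^\infty,K^\infty)$. He solves the VI on each truncated set and lets the radius tend to infinity. In Theorem \ref{alt} we instead project onto $K$ itself and then retract onto one fixed ball. This order keeps the natural map of the original problem in the fixed point equation, so that (c) applies directly.

\section{Conclusions}

The existence theorem of Zheng and Huang follows from Brouwer's theorem, the basic properties of the projection, and the expansion of $\|g(x)+\mu x\|^2$. The proof shows that solvability needs their conditions on one sphere only and does not depend on weak homogeneity. Norm-coercivity of the natural map serves to bound the solution set and to preserve solvability under constant perturbations.

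\end{document}
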